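# Near-Optimal Monotone Relabeling for Ranking Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—A ranking is monotone if no object is placed below an object that it dominates on all attributes. When the loss is a sum over objects, an optimal monotone relabeling can be found by maximum flow. Ranking losses are sums over pairs, and minimizing them is NP-hard. We study pairwise losses for which at most one of the three possible outcomes of a pair is nearly free. They include Kendall's tau, the Kemeny–Snell distance to one or more label sets, and feedback arc set in weighted tournaments. We prove that one ordinary monotone relabeling splits any such problem into groups that need only be ranked up to an additive error. This gives a polynomial time approximation scheme for two attributes. It also gives a (2+ε)-approximation for any number of attributes, provided a tie costs no more than the two strict outcomes together. For tournaments with order constraints, the best previous factor known to us was 3. Under the Small Set Expansion Hypothesis, no constant smaller than 2 holds throughout our class of losses.**

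## I. Introduction

Rankings often have to respect domain knowledge. An applicant who does at least as well as another on every test should not be ranked lower, and the same holds for a document that matches a query at least as well on every count. Observed grades and preferences are noisy and tend to break such rules. One then wants the monotone ranking that stays closest to the observations.

For classification this repair problem is well understood. Feelders [11] computes optimal monotone relabelings for convex losses from a sequence of minimum weight upper sets, and names ranking losses as a direction for further work. The obstacle is that the loss of a ranking depends on the relative position of two objects, so it does not define weights on single objects.

We show that ordinary relabeling nevertheless does a large part of the work. We start from a rough ranking and charge each object for moving while all others stay in place. These charges define a classical relabeling problem. Its solution may order nearby objects badly, but it can be cut into consecutive groups with two properties. First, some nearly optimal monotone ranking respects the groups. Second, the number of pairs in the groups that remain to be ranked is at most a constant times the optimal loss. Additive errors within groups therefore become relative errors overall.

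Section II defines the problem and states the results. Section III proves the reduction to groups, and section IV shows how to rank a group. Section V gives the lower bound. Earlier work is discussed in section VI, and section VII concludes.

## II. Preliminaries

There are $N$ objects, with attribute vectors $\mathbf x_1,\dots,\mathbf x_N\in\mathbb Q^p$. We write $i\preceq j$ if $\mathbf x_i\le\mathbf x_j$ in every coordinate. Every finite partial order arises in this way when $p$ is unrestricted. The *width* of a set of vectors is the largest number of pairwise incomparable vectors in it.

A *ranking* $r$ gives each object a real score $r_i$. Objects with equal scores are tied and form a *class*. The ranking is *monotone* if

$$i\preceq j\ \Rightarrow\ r_i\le r_j .$$

Each pair has three possible outcomes, with given rational costs $c_{ij}(<),c_{ij}(=),c_{ij}(>)\in[0,1]$. We write $c_{ij}(s,t)=c_{ji}(t,s)$ for the cost when $i$ has score $s$ and $j$ has score $t$, and put $c_{ii}=0$. The loss is

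$$L(r)=\sum_{i<j}c_{ij}(r_i,r_j),$$

and OPT is its minimum over monotone rankings. For a subset $B$ of the objects, $L_B$ and $\mathrm{OPT}_B$ are defined using only the pairs within $B$.

The costs have *margin* $\beta\in(0,1]$ if, for each pair, at most one outcome costs less than $\beta$. Ties are *subadditive* if $c_{ij}(=)\le c_{ij}(<)+c_{ij}(>)$ for each pair. The following losses have both properties.

1. *Kemeny–Snell distance* [14]. Code the outcomes as $0,\frac12,1$, and charge the absolute difference from the outcome given by the labels $y_i,y_j$. The margin is $1/2$, for any number of distinct labels. The average distance to several label sets has margin $1/4$.
2. *Kendall's tau.* Charge $\frac12\big(1-\operatorname{sgn}(r_i-r_j)\operatorname{sgn}(y_i-y_j)\big)$. The loss is proportional to $1-\tau_a$, and the margin is $1/2$.
3. *Weighted tournaments.* The two strict outcomes have arbitrary costs that sum to 1, and a tie costs 1. The margin is $1/2$, and the preferences may be cyclic. If the attribute vectors are distinct, ties can be broken along a linear extension at no extra cost. The problem is then feedback arc set in tournaments with order constraints [19].

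**Theorem 1.** *Fix $\beta,\varepsilon>0$. For costs with margin $\beta$, the following can be computed in deterministic polynomial time.*

*(a) For any number of attributes and subadditive ties: a monotone ranking with loss at most $(2+\varepsilon)\mathrm{OPT}$.*

*(b) For two attributes: a monotone ranking with loss at most $(1+\varepsilon)\mathrm{OPT}$. The same holds whenever deleting the first attribute leaves a set of vectors whose width is bounded by a constant.*

*(c) For any number of attributes: score distributions $P_1,\dots,P_N$ such that $P_j$ stochastically dominates $P_i$ whenever $i\preceq j$, and independent draws have expected loss at most $(1+\varepsilon)\mathrm{OPT}$.*

Part (b) covers, for instance, two numeric attributes together with a fixed number of binary ones.

**Theorem 2.** *Assume the Small Set Expansion Hypothesis [18], and let $0<\beta\le1/2$ be rational. For margin $\beta$ and subadditive ties, it is NP-hard to approximate OPT within any constant less than $(2+2\beta)/(1+2\beta)$. For weighted tournaments it is NP-hard within any constant less than $3/2$.*

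The first bound tends to 2 as $\beta\to0$. Under the hypothesis, and unless P = NP, the constant 2 in Theorem 1(a) therefore cannot be replaced by a smaller constant independent of $\beta$.

From here on we assume $\varepsilon\le1$, fix an optimal monotone ranking $\sigma$, and put $M=\mathrm{OPT}/\beta$. The ranking $\sigma$ is used only in the analysis.

## III. A Reduction to Relabeling

### A. A reference ranking

Let $d(r,r')$ be the number of pairs on which two assignments of outcomes differ. We first compute a ranking that is close to $\sigma$ but need not be monotone. This step adapts the pivoting method of [1], [12], [19].

**Proposition 1.** *A ranking $\pi$ with $d(\pi,\sigma)\le10M$ and $L(\pi)\le11M$ can be computed in polynomial time.*

Proof: Let $o$ assign a cheapest outcome to each pair. Every other outcome costs at least $\beta$, so $d(\sigma,o)\le M$. Call a triple *bad* if no ranking of it agrees with $o$. Take a maximal family of bad triples, no two of which share a pair, and mark their pairs. The family has at most $d(\sigma,o)$ members. So at most $3M$ pairs are marked, and every bad triple contains a marked pair.

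To rank a set $V$, choose a pivot $k\in V$ and divide the other objects into those below, tied with and above $k$ according to $o$. Tie the middle part with $k$, and rank the two outer parts recursively. The pivot *settles* a pair $\{i,j\}\subseteq V\setminus\{k\}$ unless both objects fall in the same outer part. It settles the pair differently from $o$ exactly when $\{i,j,k\}$ is bad.

Let $e_k$ count these errors, and let $m_k$ count the marked pairs settled by $k$. The sum $\sum_ke_k$ is three times the number of bad triples in $V$, and $\sum_km_k$ is at least that number. So we can choose $k$ with $e_k\le3m_k$. No pair is settled twice, and comparisons with the current pivot agree with $o$. Hence $d(\pi,o)\le9M$ and $d(\pi,\sigma)\le10M$. Finally, $L(\pi)\le\mathrm{OPT}+d(\pi,\sigma)\le11M$. □

### B. The relabeling problem

A class of $g$ objects, with $a$ objects ranked below it, has *span* $[2a,2a+2g]$ and *centre* $2a+g$. We normalize $\pi$ so that $\pi_i$ is the centre of the class of $i$. The end points of the spans of $\pi$ are called *gaps*. The centres and gaps of $\pi$ together are the *slots*.

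For example, if $\pi$ has one object followed by three tied objects, then the centres are $1,5$ and the gaps are $0,2,8$. An object that moves to slot 5 joins the three tied objects. At slot 2 or 8 it stays apart from them.

**Proposition 2.** *(i) For slots $s<s'$, at most $s'-s$ objects have $\pi_j\in[s,s']$.*

*(ii) For each $j$, let $H_j$ be an interval of length $h_j$ that contains $\pi_j$ and has slots as end points. Let $I$ be an interval of length at most $\rho$, possibly a point. Then at most $3\rho$ objects satisfy both $0<h_j\le\rho$ and $H_j\cap I\ne\varnothing$.*

Proof: (i) If a class of size $g$ has its centre in $[s,s']$, then one half of its span, of length $g$, lies in $[s,s']$.

(ii) The class of such an object has size at most $h_j$, since its size is the distance from its centre to the nearest other slot. Its span therefore lies within distance $2\rho$ of $I$. These spans have total length at most $5\rho$, and each object accounts for length 2. □

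The slots will be our labels. Put $\lambda=\varepsilon\beta/320$, and for each slot $s$ define

$$b_i(s)=\sum_{j}\big(c_{ij}(s,\pi_j)-c_{ij}(\pi_i,\pi_j)\big),\qquad f_i(s)=b_i(s)+\lambda|s-\pi_i| . \tag{1}$$

Thus $b_i(s)$ is the change in loss when $i$ alone moves to $s$. By Proposition 2(i), $b_i$ is 1-Lipschitz on the slots, so $f_i$ is 2-Lipschitz. For a vector $a$ of slots, write $b(a)=\sum_ib_i(a_i)$ and $f(a)=\sum_if_i(a_i)$.

Let $v$ minimize $f$ over all monotone vectors of slots. Although $f_i$ need not be convex, $v$ can be computed by a standard construction. If the slots are $s_1<\dots<s_k$, create for each $i$ and $\ell<k$ an element $(i,\ell)$ of weight $f_i(s_{\ell+1})-f_i(s_\ell)$, standing for $v_i>s_\ell$. Place it below $(j,\ell')$ when $i\preceq j$ and $\ell'\le\ell$. Monotone vectors correspond to upper sets, and a minimum weight upper set is found by one maximum flow computation [17].

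To compare $v$ with $\sigma$, we express $\sigma$ in terms of slots. For a vector $a$ of slots, let $R(a)$ be the ranking that orders objects by $a$, keeps objects in the same centre tied, and ranks objects in the same gap according to $\sigma$. If $a$ is monotone, then so is $R(a)$.

**Proposition 3.** *There is a monotone vector $u$ of slots with $R(u)=\sigma$ and $\sum_i|u_i-\pi_i|\le160M$.*

Proof: Consider a class of $\sigma$ with span $[a,a']$ and centre $\mu$. Let $[A,A']$ be the span of $\pi$ with $A\le\mu<A'$. If its centre lies in $(a,a')$, send the class to that centre. Otherwise send it to the nearer of $A$ and $A'$, which is the gap nearest to $\mu$. This map is nondecreasing and sends at most one class to each centre. The resulting vector $u$ is therefore monotone, and $R(u)=\sigma$.

Let $i$ belong to this class, and let $[A_i,A_i']=[\pi_i-g_i,\pi_i+g_i]$ be its span in $\pi$. Put $\Delta_i=|a-A_i|+|a'-A_i'|$, so that $|\mu-\pi_i|\le\Delta_i/2$. A pair on which $\pi$ and $\sigma$ differ changes each of the four end points belonging to its two objects by at most 2. Hence $\sum_i\Delta_i\le8d(\pi,\sigma)\le80M$.

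If $\Delta_i<g_i$, then $\pi_i\in(a,a')$ and $\mu\in(A_i,A_i')$, so $u_i=\pi_i$. Otherwise both $(a'-a)/2$ and $|\mu-A_i|$ are at most $g_i+\Delta_i/2\le3\Delta_i/2$. The first quantity bounds $|u_i-\mu|$ if $u_i$ is a centre, and the second does so if $u_i$ is a gap. In all cases $|u_i-\pi_i|\le2\Delta_i$. □

Let $H_i$ be the smallest interval containing $\pi_i$, $u_i$ and $v_i$. Denote its length by $h_i$, and put $F=\sum_ih_i$. Since costs are nonnegative, $b(v)\ge-2L(\pi)$. Therefore

$$\lambda\sum_i|v_i-\pi_i|=f(v)-b(v)\le f(u)+2L(\pi)\le342M,$$

and together with Proposition 3 this gives

$$F\le502M/\lambda. \tag{2}$$

### C. Isolating the interactions

The charges (1) are inaccurate when many objects make moves of similar length in the same region. We now enclose those regions in cells. Define $\eta$ by $1/\eta=\lceil50000/(\varepsilon\beta\lambda)\rceil$, and put

$$\kappa=\eta^8/144,\qquad \delta_0=\kappa^{2/\eta^2}.$$

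Intervals are now regarded as sets of integers, and $|J|$ is the number of integers in $J$.

**Proposition 4.** *The integers can be partitioned into intervals, called cells, and the objects into inner, sparse and exceptional ones, such that:*

*(i) The cells with $|J|>1$ satisfy $\sum|J|^2\le F/\delta_0$.*

*(ii) If $i$ is inner, then $H_i$ lies in one cell.*

*(iii) The exceptional objects satisfy $\sum h_i\le\eta^2F$.*

*(iv) If $i$ is sparse, then every cell that meets $H_i$ has diameter at most $\eta h_i$. Moreover, at most $\eta h_i$ objects $j$ satisfy both $\eta h_i\le h_j\le h_i/\eta$ and $H_j\cap H_i\ne\varnothing$.*

Proof: Objects with $h_i=0$ are declared inner and are ignored below. Extend $H_i$ by $h_i/\eta$ on both sides, to an interval $H_i^+$ of length at most $3h_i/\eta$. Let $\ell_i$ be the power of two with $6h_i/\eta^3\le\ell_i<12h_i/\eta^3$. Then

$$\kappa\ell_i^2\le\eta^2h_i^2. \tag{3}$$

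Choose $E$ with $2^E\ge\ell_i$ for all $i$. Take the dyadic intervals of sizes $1,2,\dots,2^E$, all shifted by one uniformly random element of $\{0,\dots,2^E-1\}$. Say that $i$ is *cut* if no dyadic interval of size $\ell_i$ contains $H_i^+$. This has probability at most $3h_i/(\eta\ell_i)\le\eta^2/2$. Fix a shift for which the cut objects have $\sum h_i\le\eta^2F/2$. For an uncut object, let $D_i$ be the dyadic interval of size $\ell_i$ that contains $H_i^+$.

The *load* of a dyadic interval $J$ is $\sum_{i:H_i\subseteq J}h_i$. Call $J$ *$\delta$-heavy* if its load is at least $\delta|J|^2$. Let $A_t$ be the set of objects $i$ for which $H_i$ lies in a $\kappa^t$-heavy dyadic interval. These sets increase with $t$. So for some $t$ with $0\le t<2/\eta^2$, the objects of $A_{t+1}\setminus A_t$ have $\sum h_i\le\eta^2F/2$. Put $\delta=\kappa^t\in[\delta_0,1]$.

The cells are the maximal $\delta$-heavy dyadic intervals, together with the remaining integers as singletons. The objects of $A_t$ are inner. Any other object is exceptional if it is cut or belongs to $A_{t+1}$, and sparse otherwise. Statements (ii) and (iii) hold by construction. Statement (i) holds because disjoint intervals have total load at most $F$.

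Let $i$ be sparse. No dyadic interval containing $H_i$ is $\kappa\delta$-heavy. By (3), the load of $D_i$ is thus less than $\delta\eta^2h_i^2$. A heavy cell $J$ that meets $H_i$ is nested with $D_i$ and cannot contain it. So $J\subseteq D_i$, which gives $\delta|J|^2\le\delta\eta^2h_i^2$. This proves the first claim of (iv).

Each object $j$ in the second claim has $H_j\subseteq H_i^+\subseteq D_i$, and contributes at least $\eta h_i$ to the load of $D_i$. There are therefore at most $\eta h_i$ of them. □

A *run* is a union of consecutive classes of $v$. The next proposition is the main step. It holds for any number of attributes.

**Proposition 5.** *There are a partition of the objects into runs and a monotone ranking $r^*$ such that:*

*(i) $r^*$ orders objects in different runs as $v$ does.*

*(ii) $L(r^*)\le(1+\varepsilon)\mathrm{OPT}$.*

*(iii) The runs $B$ on which $r^*$ is not constant satisfy $\sum|B|^2\le C\cdot\mathrm{OPT}$, where $C=502\,(2/\delta_0+24)/(\lambda\beta)$ depends only on $\varepsilon$ and $\beta$.*

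Proof: Let $z_i$ be the slot nearest to $u_i$ in the cell of $v_i$. Symmetrically, let $z_i'$ be the slot nearest to $v_i$ in the cell of $u_i$. Both lie in $H_i$.

The vector $z$ is monotone. Indeed, let $i\preceq j$. Either the cell of $v_i$ precedes that of $v_j$, or the cells coincide and $u_i\le u_j$ implies $z_i\le z_j$. By symmetry, $z'$ is monotone too. We take $r^*=R(z)$, and as runs the nonempty sets $B_J=\{i:v_i\in J\}$, where $J$ is a cell. Then (i) holds.

*Charges of single objects.* For an inner object, $z_i=u_i$ and $z_i'=v_i$. The distances $|z_i-v_i|$ and $|z_i'-u_i|$ are at most $\eta h_i$ for a sparse object, and at most $h_i$ for an exceptional one. Since each $f_i$ is 2-Lipschitz,

$$f(z)+f(z')\le f(u)+f(v)+4\eta F+4\eta^2F .$$

The optimality of $v$ gives $f(z')\ge f(v)$. Consequently

$$b(z)\le f(z)\le f(u)+8\eta F\le b(u)+160\lambda M+8\eta F. \tag{4}$$

*Interactions.* Let $\tilde c_{ij}(s,t)$ be the cost of a pair in slots $s,t$ under the rule that defines $R$. It equals $c_{ij}(s,t)$ if either slot is a centre. Put

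$$I_{ij}(s,t)=\tilde c_{ij}(s,t)-c_{ij}(s,\pi_j)-c_{ij}(\pi_i,t)+c_{ij}(\pi_i,\pi_j).$$

Then $|I_{ij}|\le2$, and every vector $a$ of slots satisfies

$$L(R(a))=L(\pi)+b(a)+\sum_{i<j}I_{ij}(a_i,a_j). \tag{5}$$

Let $a$ be $u$ or $z$, and suppose $I_{ij}(a_i,a_j)\ne0$. Then $h_i,h_j>0$. Also $H_j$ contains $\pi_i$ or $a_i$, since otherwise moving $j$ from $\pi_j$ to $a_j$ would change its comparison with neither point. The same holds with $i$ and $j$ exchanged. We count those pairs of this kind in which at least one object is not inner.

- Pairs with $h_j<\eta h_i$ number at most $6\eta h_i$ for each $i$, by Proposition 2(ii) applied to the points $\pi_i$ and $a_i$. Their total is at most $6\eta F$.
- In every remaining pair, $\eta h_i\le h_j\le h_i/\eta$. A sparse object $i$ belongs to at most $\eta h_i$ such pairs, by Proposition 4(iv). Their total is at most $\eta F$.
- An exceptional object $i$ belongs to at most $3h_i/\eta$ remaining pairs, by Proposition 2(ii) with $I=H_i$. Their total is at most $3\eta F$.

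So there are at most $10\eta F$ such pairs for each of $u$ and $z$. Pairs of inner objects contribute equally to (5) for $u$ and $z$. Combining this with (4) and (2),

$$L(r^*)-\mathrm{OPT}\le b(z)-b(u)+40\eta F\le160\lambda M+48\eta F\le\varepsilon\beta M .$$

This is (ii).

*Sizes of the runs.* If the only slot in a cell $J$ is a centre, then $r^*$ is constant on $B_J$. Consider any other cell that contains a slot. If its only slot is a gap, then no object has $\pi_i\in J$. Otherwise $|J|>1$, and at most $|J|$ objects have $\pi_i\in J$, by Proposition 2(i).

Let $m_J$ be the number of objects in $B_J$ with $\pi_i\notin J$. Each has $h_i>0$, and $H_i$ contains the first or the last slot of $J$. By Proposition 2(ii), at most $6\rho$ of them have $h_i\le\rho$. The $t$-th smallest of their lengths is thus at least $t/6$, and their lengths sum to at least $m_J^2/12$. Summing over the cells under consideration,

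$$\sum|B_J|^2\le2\sum_{|J|>1}|J|^2+2\sum m_J^2\le(2/\delta_0+24)F .$$

Now (iii) follows from (2). □

## IV. Ranking the Runs

Let $B$ be a set of $n$ objects, and let $\gamma$ be the reciprocal of a fixed positive integer. We show how to rank $B$ with an additive error of order $\gamma n^2$.

Put $m=2/\gamma$. Scan the classes of an optimal monotone ranking of $B$ from the bottom. Add each class to the current level if that level then has at most $\gamma n$ objects, and start a new level otherwise. Two consecutive levels together hold more than $\gamma n$ objects, so there are at most $m$ levels. At most $\gamma n^2/2$ pairs change their outcome. Hence there is a monotone $\xi:B\to\{1,\dots,m\}$ with

$$L_B(\xi)\le\mathrm{OPT}_B+\gamma n^2/2. \tag{6}$$

A *profile* $P$ gives each object a distribution $P_i$ on $\{1,\dots,m\}$. It is *monotone* if $i\preceq j$ implies $\sum_{t\ge s}P_i(t)\le\sum_{t\ge s}P_j(t)$ for all $s$. Put

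$$g_P(i,s)=\sum_{j\in B}\sum_tP_j(t)\,c_{ij}(s,t),\qquad Q(P)=\frac12\sum_{i\in B}\sum_sP_i(s)\,g_P(i,s).$$

Then $Q(P)$ is the expected loss when the levels are drawn independently. We find a good profile by the exhaustive sampling method of [5].

**Proposition 6.** *Suppose we are given sets of allowed levels $T_i$ with $\xi_i\in T_i$. In polynomial time we can find a monotone profile $P$, with $P_i$ supported on $T_i$, such that $Q(P)\le\mathrm{OPT}_B+\frac32\gamma n^2$.*

Proof: Regard $\xi$ as a profile of point masses. Draw $q=(m/\gamma)^2$ objects $j_1,\dots,j_q$ independently and uniformly from $B$, and put

$$\hat g(i,s)=\frac nq\sum_{t=1}^qc_{ij_t}(s,\xi_{j_t}).$$

This has mean $g_\xi(i,s)$ and standard deviation at most $n/\sqrt q$. So some sample satisfies $\sum_{i,s}|\hat g(i,s)-g_\xi(i,s)|\le\gamma n^2$.

We try all $(nm)^q$ choices of the sample and its levels. For each choice we minimize $\frac12\sum_{i,s}P_i(s)\hat g(i,s)$ over monotone profiles with the allowed supports, subject to

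$$\sum_{i,s}|g_P(i,s)-\hat g(i,s)|\le\gamma n^2 .$$

This is a linear program. On its feasible set, the objective differs from $Q(P)$ by at most $\gamma n^2/2$. For the right choice $\xi$ is feasible, so the solution has $Q(P)\le L_B(\xi)+\gamma n^2$. We return the solution with the smallest $Q$ and apply (6). □

Let $X_i:(0,1)\to\{1,\dots,m\}$ be the quantile function of $P_i$. For a monotone profile, $i\mapsto X_i(U)$ is a monotone ranking for every $U\in(0,1)$. At most $nm$ different rankings arise in this way.

**Proposition 7.** *If ties are subadditive, a monotone ranking of $B$ with loss at most $2\,\mathrm{OPT}_B+3\gamma n^2$ can be found in polynomial time.*

Proof: Apply Proposition 6 with all levels allowed. Let $U,U'$ be independent and uniform on $(0,1)$, and let $\lhd$ stand for either $<$ or $\le$. Let $\theta$ be the measure of $Z=\{t:X_i(t)\lhd X_j(t)\}$. If $U\le U'$ and at least one of them lies in $Z$, then $X_i(U)\lhd X_j(U')$, because quantile functions are nondecreasing. This event has probability $\frac12(1-(1-\theta)^2)\ge\theta/2$. Therefore

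$$\Pr[X_i(U)\lhd X_j(U)]\le2\Pr[X_i(U)\lhd X_j(U')]. \tag{7}$$

By subadditivity, $c_{ij}(=)=\omega\,(c_{ij}(<)+c_{ij}(>))$ for some $\omega\in[0,1]$. Then

$$c_{ij}(s,t)=c_{ij}(<)\big((1-\omega)\mathbf 1_{s<t}+\omega\mathbf 1_{s\le t}\big)+c_{ij}(>)\big((1-\omega)\mathbf 1_{t<s}+\omega\mathbf 1_{t\le s}\big).$$

Applying (7) to each term shows that the ranking $i\mapsto X_i(U)$ has expected loss at most $2Q(P)$. We return the best of these rankings. □

The factor 2 comes from using the same $U$ for all objects. With two attributes, most pairs can be rounded independently.

**Proposition 8.** *Suppose that deleting the first attribute leaves vectors $\mathbf x_i'$ of width at most a constant $w$. Then a monotone ranking of $B$ with loss at most $\mathrm{OPT}_B+2\gamma n^2$ can be found in polynomial time.*

Proof: Sort $B$ lexicographically by attribute vector, and cut the list into at most $1/\gamma$ segments of at most $\lceil\gamma n\rceil$ objects. For each cut, define on the vectors $\mathbf x_j'$, $j\in B$, the function

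$$G(\mathbf x')=\max\{\xi_i: i\text{ precedes the cut and }\mathbf x_i'\le\mathbf x'\},$$

where an empty maximum equals 1. This function is monotone. By Dilworth's theorem its domain is a union of $w$ chains, so there are at most $(n+1)^{wm}$ possibilities for it. We try all combinations for all cuts, and keep the best monotone ranking obtained. It suffices to analyze the correct combination.

Define the allowed levels by imposing, at every cut, the following conditions:

- An object $i$ before the cut has level at most $G(\mathbf x_i')$.
- An object $j$ after the cut has level at least $G(\mathbf x_j')$.
- An object whose full attribute vector occurs on both sides satisfies both conditions.

The levels $\xi$ are allowed, because $i\preceq j$ whenever $i$ precedes the cut, $j$ follows it and $\mathbf x_i'\le\mathbf x_j'$. Apply Proposition 6, and round with a separate, independent $U$ for each segment.

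The result is monotone within each segment. Let $i\preceq j$ lie on different sides of a cut. If $i$ comes first, its level is at most $G(\mathbf x_i')\le G(\mathbf x_j')$, which is at most the level of $j$. If $j$ comes first, then $\mathbf x_i=\mathbf x_j$, and both levels equal $G(\mathbf x_i')$. So the whole ranking is monotone.

Objects in different segments are rounded independently, and at most $\gamma n^2/2$ pairs lie within segments. The expected loss is thus at most $Q(P)+\gamma n^2/2$. There are at most $(nm)^{1/\gamma}$ possible roundings, and we try them all. □

The runs of Proposition 5 depend on $\sigma$, so we do not know them. Algorithm 1 therefore processes every run and then selects the best partition.

**Algorithm 1** Rank$(\preceq,c,\beta,\varepsilon)$

```
1: π ← reference ranking (Proposition 1)
2: compute the slots of π and the charges f_i of equation (1)
3: v ← monotone relabeling that minimizes f
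4: γ ← 1/⌈3C/ε⌉
5: for all runs B of v do
6:     r_B ← ranking of B from Proposition 7 (or Proposition 8)
7:     if tying all objects of B is cheaper then let r_B tie them
8: end for
9: choose a partition into runs that minimizes Σ (L_B(r_B) − L_B(v))
10: return the rankings r_B of these runs, concatenated in the order of v
```

Proof of Theorem 1: There are at most $N^2$ runs, and line 9 is a shortest path problem on the boundaries between the classes of $v$. The running time is therefore polynomial for fixed $\beta$ and $\varepsilon$ (and fixed $w$). Every concatenation is monotone, because $v$ and the $r_B$ are. Its loss is $L(v)+\sum_B(L_B(r_B)-L_B(v))$, so line 9 selects the best concatenation.

Let $\alpha=2$ in case (a) and $\alpha=1$ in case (b). Consider the partition of Proposition 5. If $r^*$ is constant on $B$, line 7 ensures $L_B(r_B)\le L_B(r^*)$. On every other run,

$$L_B(r_B)\le\alpha\,\mathrm{OPT}_B+3\gamma|B|^2\le\alpha L_B(r^*)+3\gamma|B|^2.$$

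Pairs in different runs cost the same as under $r^*$. The loss of the output is thus at most

$$\alpha L(r^*)+3\gamma C\cdot\mathrm{OPT}\le(\alpha+3\varepsilon)\mathrm{OPT}.$$

Replacing $\varepsilon$ by $\varepsilon/3$ proves (a) and (b), where two attributes correspond to $w=1$.

For (c), use the profile of Proposition 6 in line 6 without rounding it, and use its expected loss in lines 7 and 9. Give successive runs disjoint, increasing ranges of scores. The same calculation applies with $\alpha=1$. □

## V. A Lower Bound

We use the following result of Manurangsi [16], stated for the bipartite complement of the graph in that paper. Assume the Small Set Expansion Hypothesis. Then for every $\delta>0$ it is NP-hard to distinguish the following cases, given a bipartite graph with sides $V,W$ of size $n$.

- *Yes:* some $S\subseteq V$ and $T\subseteq W$, both of size at least $(\frac12-\delta)n$, have no edge between them.
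- *No:* every $S\subseteq V$ and $T\subseteq W$, both of size at least $\delta n$, have an edge between them.

Proof of Theorem 2: Fix an integer $k$ and a number $\delta<1/(2k)$. We may assume that $n$ is large. The objects are the tuples in $A=V^k$ and $B=W^k$. Put $K=n^k$. For $a\in A$ and $b\in B$, let $a\preceq b$ if $a_t$ is adjacent to $b_t$ for every $t$. No other distinct objects are comparable. The indicator vectors of the downsets serve as attribute vectors.

A pair $(a,b)\in A\times B$ costs 0 if $r_b<r_a$, and 1 otherwise. A pair within $A$ or within $B$ costs $\beta$ in either order, and $2\beta$ when tied. These costs have margin $\beta$ and subadditive ties. For $\beta=1/2$ they form a weighted tournament.

In the Yes case, shrink $S$ and $T$ so that their densities are within $\delta$ of $\frac12$. Give $a$ the binary word $(\mathbf 1[a_t\in S])_t$, and give $b$ the word $(\mathbf 1[b_t\notin T])_t$. If $a\preceq b$, the word of $a$ is coordinatewise at most that of $b$. Rank the objects lexicographically by their words. Among equal words put $A$ first, and break the remaining ties arbitrarily. This ranking is monotone.

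For uniformly chosen $a$ and $b$, the pair of words is within total variation distance $2k\delta$ of a pair of independent uniform words. Hence

$$\mathrm{OPT}\le\big(\tfrac12+2^{-k}+2k\delta\big)K^2+\beta K(K-1). \tag{8}$$

In the No case, any $A'\subseteq A$ and $B'\subseteq B$ of density at least $k\delta$ contain a pair $a\preceq b$. For $k=1$ this is the assumption. For $k>1$, the first coordinates whose fibre in $A'$ has density at least $(k-1)\delta$ form at least a fraction $\delta$ of $V$. The same holds for $B'$ and $W$. Choose an edge between these two sets, and apply induction to the two fibres.

Given a monotone ranking $r$, let $A'$ consist of the $\lceil k\delta K\rceil$ highest objects of $A$, and $B'$ of equally many lowest objects of $B$. Some $a\in A'$ and $b\in B'$ have $r_a\le r_b$. Every pair in $(A\setminus A')\times(B\setminus B')$ therefore costs 1, and

$$\mathrm{OPT}\ge(1-k\delta-1/K)^2K^2+\beta K(K-1). \tag{9}$$

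Taking $k$ large, then $\delta$ small and $n$ large, brings the ratio of (9) to (8) arbitrarily close to $(1+\beta)/(\frac12+\beta)$. □

## VI. Related Work

Feelders [11] treats convex losses on single objects, building on Hochbaum and Queyranne [13] and Picard [17]. Our computation of $v$ uses the same correspondence between relabelings and upper sets. The exchange between $u$ and $v$ in Proposition 5 plays the role of the upper set exchanges in [11], but it holds only approximately and must account for interactions between objects.

The closest earlier results are those of van Zuylen and Williamson [19], on rankings without ties that must extend a given partial order. They obtain a factor 3 for weighted tournaments, and a factor 2 when the weights satisfy the triangle inequality. Brandenburg et al. [8] show that the Kendall distance from a total order to the nearest extension of a partial order is NP-hard to compute and can be approximated within a factor 2. Theorem 1(a) lowers the factor 3 to $2+\varepsilon$ and admits ties. It does not improve the factor 2 where that was already known. Theorem 1(b) gives $1+\varepsilon$ for both tournaments and Kendall distance when there are two attributes.

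Without order constraints, feedback arc set in tournaments is NP-hard [2], [9], and Kenyon-Mathieu and Schudy [15] gave an approximation scheme for it. Two attributes suffice to make all objects incomparable. Theorem 1(b) therefore extends the existence of such a scheme to the constrained case, and it cannot be made exact unless P = NP. The plan of reducing relative error to additive error on dense pieces comes from [15]. Their reduction moves single objects to their best positions, which order constraints may forbid. Our contribution is to replace these moves by one simultaneous relabeling, and to prove Proposition 5 for it.

Several of our tools are standard. Pivoting is due to Ailon et al. [1], its version with ties to Gionis et al. [12], and its derandomization by budgets to [19]. Randomly shifted dyadic partitions are familiar from Arora [4]. Exhaustive sampling with linear programming is due to Arora et al. [5], and rounding with a common random threshold is studied in [7].

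Minimizing weighted completion time under precedence constraints shows a similar pattern. It is solvable exactly for two-dimensional orders [3], [10]. Bansal and Khot [6] showed that a factor 2 is optimal in general, under a variant of the Unique Games Conjecture. The costs in that problem have a product form and need not have a margin. Our lower bound follows the bipartite construction in [6], with the hardness result of [16] as its starting point.

## VII. Conclusion

One monotone relabeling, with suitably chosen labels and charges, reduces pairwise ranking losses with a margin to problems in which an additive error is enough. The reduction loses only a factor $1+\varepsilon$ on every partial order. The remaining factor 2 arises in passing from stochastically monotone scores to a single monotone ranking. It disappears for two attributes, and under the Small Set Expansion Hypothesis it cannot be lowered uniformly over all margins.

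These are complexity results. The degree of our running time bound is exponential in a polynomial of $1/(\varepsilon\beta)$, so the algorithm is not practical as analyzed, and we report no experiments. The margin condition excludes losses such as one minus the AUC, where a pair with equal labels is free in every outcome. For weighted tournaments, a gap remains between the conditional lower bound $3/2$ and the upper bound $2+\varepsilon$. We also do not know whether three attributes admit an approximation scheme.

## References

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5), 2008.

[2] N. Alon. Ranking tournaments. *SIAM Journal on Discrete Mathematics*, 20(1):137–142, 2006.

[3] C. Ambühl and M. Mastrolilli. Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica*, 53:488–503, 2009.

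[4] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782, 1998.

[5] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58(1):193–210, 1999.

[6] N. Bansal and S. Khot. Optimal long code test with one free bit. In *Proceedings of FOCS*, 2009.

[7] D. Bertsimas, C. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24(3):105–114, 1999.

[8] F.J. Brandenburg, A. Gleißner, and A. Hofmeier. Comparing and aggregating partial orders with Kendall tau distances. Technical Report MIP-1102, University of Passau, 2011.

[9] P. Charbit, S. Thomassé, and A. Yeo. The minimum feedback arc set problem is NP-hard for tournaments. *Combinatorics, Probability and Computing*, 16(1):1–4, 2007.

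[10] J.R. Correa and A.S. Schulz. Single-machine scheduling with precedence constraints. *Mathematics of Operations Research*, 30(4):1005–1021, 2005.

[11] A. Feelders. Monotone relabeling in ordinal classification. In *Proceedings of ICDM*, 2010.

[12] A. Gionis, H. Mannila, K. Puolamäki, and A. Ukkonen. Algorithms for discovering bucket orders from data. In *Proceedings of KDD*, 2006.

[13] D.S. Hochbaum and M. Queyranne. Minimizing a convex cost closure set. *SIAM Journal on Discrete Mathematics*, 16(2):192–207, 2003.

[14] J.G. Kemeny and J.L. Snell. *Mathematical Models in the Social Sciences*. Ginn, 1962.

[15] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. In *Proceedings of STOC*, 2007.

[16] P. Manurangsi. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. *Algorithms*, 11(1):10, 2018.

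[17] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11):1268–1272, 1976.

[18] P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. In *Proceedings of STOC*, 2010.

[19] A. van Zuylen and D.P. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Mathematics of Operations Research*, 34(3):594–620, 2009.
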